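\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage{hyperref}

\newtheoremstyle{slanttext}{8pt}{3pt}{\sl}{}{\bf}{.}{.5em}{}
\theoremstyle{slanttext}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Tail bounds for independent paths in polytopes and polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In 1961, Balinski proved that any two vertices of a $d$-polytope are joined by $d$ independent paths. We ask how long these paths must be. For a polytope with $n$ facets, we prove that their average length can be made at most $\min\{2^{d-1}n,\,n^{1+\log d}\}$, and that it has a polynomial bound if and only if the Polynomial Hirsch Conjecture holds. We also prove that unbounded polyhedra behave differently. In fixed dimension $d\geq 3k-1$, the worst-case total length of a shortest system of $k$ independent paths is $\Theta(n)$ for polytopes but $\Theta(n^k)$ for polyhedra. When the dimension grows, it can be exponential in $n$ for polyhedra.
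\end{abstract}

\section{Introduction}

The simplex method travels along edge paths of convex polyhedra. Santos (see~\cite{Santos}) showed that a $d$-dimensional polytope with $n$ facets can have diameter greater than $n-d$, and the Polynomial Hirsch Conjecture asks for a bound which is polynomial in $d$ and $n$. All of our polyhedra are pointed, and the polytopes are the bounded ones. The graph of a polyhedron consists of its vertices and bounded edges. Paths from $u$ to $v$ are \emph{independent} if they share no vertex other than $u$ and $v$. For other terminology, see~\cite{Grunbaum} and~\cite{Ziegler}.

Gallagher and Kim (see~\cite{GallagherKim}) studied tail bounds on the diameter, which hold once $n$ is large in terms of $d$. They took care to separate statements about polytopes from statements about polyhedra. Their bound for polytopes is the better one because its induction starts from Klee's bound $\lfloor\frac{2n}{3}\rfloor-1$ for $3$-polytopes instead of the bound $n-3$ for $3$-polyhedra. The factor $\frac23$ has a simple source: two vertices of a $3$-polytope are joined by three independent paths, which have at most $2n-4$ vertices in all. So in dimension three, the linear bound really applies to all of Balinski's paths together. We ask whether this remains true in higher dimensions, where the number of vertices is no longer linear in $n$, and whether boundedness matters. We show that it remains true for polytopes in every dimension, and that for polyhedra it fails from dimension five on.

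Section~\ref{section:previous} recalls known bounds, and Section~\ref{section:levels} replaces a system of paths by a family of cuts. In Section~\ref{section:polytopes}, we prove linear and quasipolynomial bounds for independent paths in polytopes, and in Section~\ref{section:complexes} we carry them over to normal pseudomanifolds. Section~\ref{section:diameter} gives bounds in terms of the diameter itself. In Section~\ref{section:polyhedra}, we construct polyhedra whose independent paths are necessarily long. Our main results are Theorem~\ref{theorem:balinski}, a quantitative form of Balinski's theorem, and Theorem~\ref{theorem:tail}, which shows that the tails for polytopes and polyhedra have different orders of growth. Section~\ref{section:remarks} lists what is left open.

\section{Previous bounds}\label{section:previous}

We write $\Delta_u(d,n)$ and $\Delta_b(d,n)$ for the largest diameter of a $d$-polyhedron, respectively a $d$-polytope, with at most $n$ facets. Throughout, $d\geq2$ and $\log=\log_2$. The bounds of Larman (see~\cite{Larman}) and of Kalai and Kleitman (see~\cite{KalaiKleitman}), in the form given by Eisenbrand et al.\ in~\cite{EHRR}, are
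\begin{equation}\label{equation:classical}
\Delta_b(d,n)\leq\Delta_u(d,n)\leq\min\{2^{d-1}n,\ n^{1+\log d}\}.
\end{equation}
The constant in the first bound is improved in~\cite{Barnette74} for polytopes and in~\cite{LMS} for polyhedra. The second bound is sharpened in~\cite{Todd}, \cite{SukegawaKitahara}, \cite{GallagherKim}, \cite{Sukegawa}, and most recently~\cite{LiuGeYe}. Both diameters are $\Theta(n)$ in fixed dimension, and in general
\begin{equation}\label{equation:compare}
\Delta_u(d,n)\leq n\,\Delta_b(d,n+1).
\end{equation}
Indeed, truncate an unbounded polyhedron beyond its vertices. Each edge of the new facet lies in a $2$-face of the polyhedron, and a path can go around that $2$-face instead.

Balinski (see~\cite{Balinski}) proved that the graph of a $d$-polytope is $d$-connected. Holt and Klee (see~\cite{HoltKlee}) found $d$ independent monotone paths, with no bound on their lengths. The closest work we know is by Barnette (see~\cite{Barnette69}), who studied independent nonrevisiting paths in $3$-polytopes. Lengths of independent paths are also studied for particular networks under the name \emph{wide diameter} (see, e.g.,~\cite{MaWestXu}).

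Let $\Lambda_u(d,n,k)$ be the least $L\geq 0$ with the following property: whenever two nonadjacent vertices of a $d$-polyhedron with at most $n$ facets are joined by $j\leq k$ independent paths, they are joined by $j$ independent paths of total length at most $L$. Define $\Lambda_b(d,n,k)$ in the same way for polytopes. For $k=1$ these are the two diameters, provided those exceed one. The Upper Bound Theorem gives $\Lambda_u(d,n,k)=O(n^{\lfloor d/2\rfloor})$ in fixed dimension. We have found no better general bound for $k\geq2$ in the literature, even for polytopes.

The graph of a polyhedron is connected. Taking the product with a ray preserves the graph and raises both $d$ and $n$ by one. A $j$-face has at most $n-d+j$ facets, so the graph of every face has diameter at most $\Delta_u(d,n)$. We also need the following standard fact.

\begin{lemma}\label{lemma:antistar}
Let $F$ be a face of a $d$-polytope with at most $n$ facets, and let $F^0$ be a proper face of $F$, possibly empty. Any two vertices of $F$ are joined in $F$ by a path of length at most $\Delta_u(d,n)+2$ which has no edge and no inner vertex in $F^0$.
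\end{lemma}
\begin{proof}
If $F^0$ is nonempty, send a hyperplane supporting $F$ at $F^0$ to infinity. This shows that the vertices outside $F^0$ induce the graph of a polyhedron with the dimension of $F$ and no more facets than $F$. Every vertex of $F^0$ has a neighbor outside $F^0$, since the edges at a vertex affinely span $F$.
\end{proof}

\section{Levels and intervals}\label{section:levels}

In this section, we set up the notation for all of our upper bounds. Fix a $d$-polyhedron $P$ with at most $n$ facets, and nonadjacent vertices $u$ and $v$ which are joined by $k$ independent paths. Let $L$ be the least total length of $k$ such paths. Diameter arguments sort the vertices by their distance from $u$. We use the potentials of a minimum cost flow instead.

\begin{lemma}\label{lemma:potential}
There are integers $a(x)\leq b(x)$ for each vertex $x$ such that $a(u)=b(u)$, $a(v)=b(v)$, and $a(y)\leq b(x)+1$ whenever $x$ and $y$ are adjacent, and
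\[
L=k\,(a(v)-a(u))-\sum_x (b(x)-a(x)).
\]
\end{lemma}
\begin{proof}
Replace each vertex $x\neq u,v$ by an arc $x'\to x''$ of capacity one and cost zero, and put $u'=u''=u$ and $v'=v''=v$. Replace each edge $xy$ by arcs $x''\to y'$ and $y''\to x'$ of infinite capacity and cost one. Then $L$ is the minimum cost of an integral flow of value $k$ from $u$ to $v$. By linear programming duality and total unimodularity (see~\cite{Schrijver}), there is an integral function $\pi$ on the nodes with $\pi(y')\leq\pi(x'')+1$ for adjacent $x,y$ and
\[
L=k\,(\pi(v)-\pi(u))-\sum_x\max\{0,\pi(x'')-\pi(x')\}.
\]
Take $a(x)=\pi(x')$ and $b(x)=\max\{\pi(x'),\pi(x'')\}$.
\end{proof}

Let $t\in\mathbb{Z}+\frac12$. A vertex $x$ is \emph{below} $t$ if $b(x)<t$ and \emph{above} $t$ if $a(x)>t$. Let $S_t$ be the set of remaining vertices. We call $t$ a \emph{level} if $a(u)<t<a(v)$ and $|S_t|<k$, and we write $T$ for the ordered set of levels. Each $x$ lies in exactly $b(x)-a(x)$ of the sets $S_t$, so
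\begin{equation}\label{equation:levels}
L\leq\sum_{t\in T}(k-|S_t|)\leq k\,|T|.
\end{equation}
A face \emph{crosses} $t$ if it has a vertex below $t$ and a vertex above $t$. The levels crossed by a face form an interval of $T$. An edge crosses at most one level, because $b(x)<t<a(y)$ forces $a(y)=b(x)+1$. A path which avoids $S_t$ and runs from below $t$ to above $t$ contains an edge crossing $t$. Since one of the $k$ paths from $u$ to $v$ avoids $S_t$, every level is crossed by an edge.

\begin{lemma}\label{lemma:count}
Let $F$ be a face of $P$.
\begin{enumerate}
\item[(a)] At most $\Delta_u(d,n)$ levels $t$ are crossed by $F$ and satisfy $S_t\cap F=\emptyset$.
\item[(b)] Suppose $P$ is a polytope and $F^0$ is a proper face of $F$, possibly empty. At most $\Delta_u(d,n)+2$ levels $t$ are crossed by $F$ and satisfy $S_t\cap F\subseteq F^0$. Each of them is crossed by an edge of $F$ which is not contained in $F^0$.
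\end{enumerate}
\end{lemma}
\begin{proof}
Let $x$ minimize $b$ and let $y$ maximize $a$ among the vertices of $F$. Then $x$ is below, and $y$ is above, every level crossed by $F$. Join them by a shortest path in $F$ for (a), and by the path from Lemma~\ref{lemma:antistar} for (b). For each level $t$ in question the path avoids $S_t$, so one of its edges crosses $t$.
\end{proof}

A facet of a face $F$ is \emph{active} in a set $J$ of levels if it crosses some level of $J$. Each facet of a facet $F'$ of $F$ has the form $F'\cap F''$ for another facet $F''$ of $F$, and $F''$ is active if $F'\cap F''$ is. Thus \emph{$F'$ has no more active facets than $F$ has}.

In the next lemma, part (a) with $q=0$ is Larman's argument and part (b) is the argument of Kalai and Kleitman, both in the language of intervals used in~\cite{EHRR}.

\begin{lemma}\label{lemma:blocks}
Suppose a finite ordered set $J$ is covered by $m$ nonempty intervals, not necessarily distinct.
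\begin{enumerate}
\item[(a)] For each integer $q\geq0$, the set $J$ splits into consecutive blocks $J_1,\dots,J_r$, each contained either in $q+1$ of the intervals or in all of the intervals which meet it, such that the numbers $m_i$ of intervals meeting $J_i$ satisfy $\sum_i m_i\leq2(q+1)m$.
\item[(b)] The set $J$ splits into three consecutive blocks, possibly empty, such that the middle block lies in one interval and each outer block meets at most $m/2$ intervals.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A single element is an admissible block. Working from left to right, make each block as long as possible. For $i<r$, the set $J_i^+$ consisting of $J_i$ and the next element is not admissible. So at most $q$ intervals contain $J_i^+$, and every other interval meeting $J_i$ begins or ends in $J_i$. Every interval meeting $J_r$ ends there. Hence $\sum_i m_i\leq 2m+q(r-1)$. Also, some interval meets $J_i^+$ without containing it, and therefore separates two consecutive elements of $J_i^+$. An interval separates at most two consecutive pairs, so $r-1\leq2m$.

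(b) Take the longest initial segment meeting at most $m/2$ intervals, and then the longest such final segment of the rest. If anything remains, then more than $m/2$ intervals begin no later than its first element, and more than $m/2$ end no earlier than its last element. Some interval does both.
\end{proof}

\section{Upper bounds for polytopes}\label{section:polytopes}

In this section, we show that both bounds in~\eqref{equation:classical} hold for the average length of $d$ independent paths. The binomial bound below is the analogue of Theorem 6.4 in~\cite{GallagherKim}.

\begin{theorem}\label{theorem:balinski}
Any two vertices of a $d$-polytope with $n$ facets are joined by $d$ independent paths whose average length is at most
\[
n\cdot\min\left\{2^{d-1},\ \binom{\lfloor\log n\rfloor+d-1}{\lfloor\log n\rfloor}\right\}\leq\min\{2^{d-1}n,\ n^{1+\log d}\}.
\]
\end{theorem}
\begin{proof}
An edge lies in at least $d-1$ two-dimensional faces, and any two of them meet only in that edge. So adjacent vertices are joined by $d$ independent paths, each shorter than $n$. For nonadjacent vertices, Balinski's theorem lets us use Section~\ref{section:levels} with $k=d$. For $2\leq j\leq d$ we define two quantities. In both, $F$ ranges over the $j$-faces of $P$, and $J$ ranges over the sets of levels crossed by $F$.
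\begin{itemize}
\item Let $h(j,m)$ be the largest $|J|$ for which $F$ has a proper face $F^0$, possibly empty, such that $S_t\cap F\subseteq F^0$ for all $t\in J$ and at most $m$ facets of $F$ other than $F^0$ are active in $J$.
\item Let $f(j,m)$ be the largest value of $\sum_{t\in J}(j-|S_t\cap F|)$ when at most $m$ facets of $F$ are active in $J$.
\end{itemize}
By~\eqref{equation:levels}, we have $L\leq f(d,n)$.

First consider $h$. By Lemma~\ref{lemma:count}(b), each level of $J$ is crossed by an edge of $F$ not contained in $F^0$. Hence $h(2,m)\leq m$, and the intervals of the active facets $F'\neq F^0$ cover $J$. In particular, $h(j,0)=0$. Let $j\geq3$. Suppose a facet $F'\neq F^0$ crosses every level of a block which meets $m'$ of these intervals. Then $F'\cap F^0$ is a proper face of $F'$ containing $S_t\cap F'$, and at most $m'$ facets of $F'$ other than $F'\cap F^0$ are active in the block. So the block has at most $h(j-1,m')$ levels. Lemma~\ref{lemma:blocks}, with $q=0$, gives
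\begin{equation}\label{equation:h}
h(j,m)\leq\sum_i h(j-1,m_i)\qquad\text{and}\qquad h(j,m)\leq h(j-1,m)+2h(j,\lfloor m/2\rfloor)
\end{equation}
for some $m_i$ with $\sum_i m_i\leq2m$.

Now consider $f$. We may discard the levels whose terms are not positive. Since the graph of $F$ is $j$-connected, each remaining level is crossed by an edge of $F$. So the intervals of the active facets cover $J$, and $f(j,0)=0$. If $j=2$, join a vertex below $t$ to a vertex above $t$ by the two paths around the polygon $F$. At least $2-|S_t\cap F|$ of them avoid $S_t$, so at least that many edges cross $t$. Hence $f(2,m)\leq m$. Let $j\geq3$, and suppose a facet $F'$ crosses every level of a block in which $m'$ facets of $F$ are active. Then
\[
j-|S_t\cap F|\leq(j-1-|S_t\cap F'|)+
\begin{cases}1&\text{if }S_t\cap F\subseteq F',\\0&\text{otherwise,}\end{cases}
\]
so the block contributes at most $f(j-1,m')+h(j,m')$. Lemma~\ref{lemma:blocks} gives
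\begin{equation}\label{equation:f}
\begin{aligned}
f(j,m)&\leq\sum_i\big(f(j-1,m_i)+h(j,m_i)\big)\qquad\text{and}\\
f(j,m)&\leq f(j-1,m)+h(j,m)+2f(j,\lfloor m/2\rfloor)
\end{aligned}
\end{equation}
for some $m_i$ with $\sum_i m_i\leq 2m$.

By induction on $j$, the first inequalities in~\eqref{equation:h} and~\eqref{equation:f} give $h(j,m)\leq2^{j-2}m$ and $f(j,m)\leq(2j-3)2^{j-2}m$. Thus $L\leq d\,2^{d-1}n$. For $m<2^{\ell+1}$, the second inequalities give
\[
h(j,m)\leq m\binom{\ell+j-2}{\ell}\qquad\text{and}\qquad f(j,m)\leq jm\binom{\ell+j-1}{\ell}
\]
by induction on $j+\ell$, where the terms with $\lfloor m/2\rfloor$ vanish if $\ell=0$. The step for $h$ is Pascal's identity, and the step for $f$ is
\[
(j-1)\binom{\ell+j-2}{\ell}+\binom{\ell+j-2}{\ell}+j\binom{\ell+j-2}{\ell-1}=j\binom{\ell+j-1}{\ell}.
\]
Finally, take $\ell=\lfloor\log n\rfloor$ and note that $\binom{\ell+d-1}{\ell}\leq d^\ell\leq n^{\log d}$.
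\end{proof}

By keeping only the shortest of these paths, we obtain $\Lambda_b(d,n,k)\leq k\min\{2^{d-1}n,\,n^{1+\log d}\}$ for $k\leq d$. Two vertices of a nonsimple polytope may be joined by more than $d$ independent paths. The tail is linear in that case too.

\begin{theorem}\label{theorem:all-k}
For every $k\geq1$,
\[
\Lambda_b(d,n,k)\leq k\,2^{(2k-1)(d-2)}\,n.
\]
The analogue of $\Lambda_u(d,n,k)$ for simple polyhedra is at most $k\,(2d^2k^2)^{d-2}\,n$.
\end{theorem}
\begin{proof}
Call a face \emph{bad} at $t$ if it crosses $t$ but none of its edges does. If $P$ is a polytope, then by Lemma~\ref{lemma:count}(b) a bad face $F$ is the smallest face containing the nonempty set $S_t\cap F$. So at most $2^{k-1}-1$ faces are bad at $t$. If $P$ is a simple polyhedron, then a bad face meets $S_t$ because its graph is connected. So each face has at most $d(k-1)$ bad facets. Put $q=2^{k-1}-1$ in the first case and $q=dk-1$ in the second.

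Suppose every level in $J$ is crossed by an edge of a $j$-face $F$, and at most $m$ facets of $F$ are active in $J$. We claim that $|J|\leq(2(q+1)^2)^{j-2}m$. This is clear for $j=2$. For $j\geq3$, apply Lemma~\ref{lemma:blocks}(a) to the intervals of the active facets. For each block $J_i$, choose $q+1$ facets crossing all of its levels. If there are not that many, choose all of the facets active in $J_i$, of which there are then at most $q$. Either way, each level of $J_i$ is crossed by an edge of a chosen facet. By induction, $|J_i|\leq(q+1)(2(q+1)^2)^{j-3}m_i$, and summing over $i$ proves the claim. Now take $F=P$ and $J=T$, and use~\eqref{equation:levels}. The resulting bounds increase with $k$, so they also cover systems of fewer paths.
\end{proof}

\section{Upper bounds for normal simplicial complexes}\label{section:complexes}

In this section, $K$ is a $(d-1)$-dimensional normal pseudomanifold without boundary. That is, $K$ is pure, each ridge lies in exactly two maximal simplices, and the maximal simplices containing any given simplex, including the empty one, are connected in the dual graph.

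\begin{theorem}\label{theorem:complex}
If $K$ has $n$ vertices, then any two nodes of its dual graph are joined by $d$ independent paths whose average length satisfies the bounds of Theorem~\ref{theorem:balinski}.
\end{theorem}
\begin{proof}
For a simplex $\sigma$ with $d-j$ vertices, regard the set $F_\sigma$ of maximal simplices containing $\sigma$ as a $j$-face, whose facets are the nonempty sets $F_{\sigma\cup\{p\}}$ with $p\notin\sigma$. The $2$-faces are cycles of length at most $n$. Two facets of a face are disjoint or meet in a facet of each, so in the definition of $h$ we may require $F^0$ to be empty or a facet. Klee (see~\cite{Klee75}) proved that the dual graph of a $(j-1)$-dimensional pseudomanifold is $j$-connected, and this applies to the link of $\sigma$.

The only other property used for Theorem~\ref{theorem:balinski} is the existence of the path in Lemma~\ref{lemma:antistar}, with no bound on its length. Let $F^0=F_{\sigma\cup\{p\}}$. Each $\tau\in F^0$ has a unique neighbor $\tau^*$ not containing $p$, and $\tau^*\in F_\sigma$. If $\tau_1,\tau_2\in F^0$ are adjacent, then the maximal simplices containing $(\tau_1\cap\tau_2)\setminus\{p\}$ form a cycle in $F_\sigma$ on which only $\tau_1$ and $\tau_2$ contain $p$. The rest of this cycle joins $\tau_1^*$ to $\tau_2^*$. So any path in $F_\sigma$ can be rerouted to have no edge and no inner node in $F^0$.
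\end{proof}

\section{Upper bounds in terms of the diameter}\label{section:diameter}

In this section, we give bounds into which any future estimate of the diameter can be substituted. The bound for polyhedra is short, and Section~\ref{section:polyhedra} shows that its order of growth is correct when $d\geq3k-1$.

\begin{theorem}\label{theorem:u-diameter}
For every $k\geq1$,
\[
\Lambda_u(d,n,k)\leq k\,\Delta_u(d,n)\sum_{i=0}^{k-1}\binom ni.
\]
\end{theorem}
\begin{proof}
Let $t$ be a level, and let $e$ be an edge crossing it. For each $w\in S_t$, choose a facet containing $e$ but not $w$. These fewer than $k$ facets intersect in a face which crosses $t$ and is disjoint from $S_t$. By Lemma~\ref{lemma:count}(a), each such face arises from at most $\Delta_u(d,n)$ levels. Now use~\eqref{equation:levels}.
\end{proof}

For polytopes we use flags. A \emph{flag} is a chain $F_0\subset F_1\subset\dots\subset F_d=P$ of faces with $\dim F_j=j$. Two flags are \emph{adjacent} if they differ in exactly one face.

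\begin{lemma}\label{lemma:flags}
For any vertices $u$ and $v$ of a $d$-polytope $P$ with at most $n$ facets, some flag containing $u$ is joined to some flag containing $v$ by at most $(2d-1)\Delta_b(d,n)$ steps between adjacent flags.
\end{lemma}
\begin{proof}
We work with flags $G_0\subset\dots\subset G_{d-1}$ of proper faces of the polar polytope $P^*$, in which $u$ and $v$ are facets. Order the vertices of $P^*$, and label each face $G$ by its first vertex $p(G)$. Call a flag \emph{rainbow} if its $d$ labels are distinct. The label sets of the rainbow flags are the maximal simplices of the pulling triangulation of $\partial P^*$ (see~\cite{Stanley}). This triangulation is isomorphic to the boundary of a simplicial $d$-polytope with at most $n$ vertices (see~\cite{EGK}), so its dual diameter is at most $\Delta_b(d,n)$. A rainbow flag is determined by its label set, since the $i+1$ labels which come last in the order affinely span $G_i$. Every facet of $P^*$ contains a maximal simplex and therefore belongs to a rainbow flag. So it suffices to join, in at most $2d-1$ steps, the two rainbow flags whose label sets contain a given ridge $\rho$.

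We follow the proof of Sperner's lemma. Consider the flags whose label sets contain $\rho$, and connect two adjacent ones if their common faces have label set $\rho$. The two rainbow flags have degree one and the others have degree two, so the rainbow flags are the ends of a path. Let $i_1,\dots,i_r$ be the dimensions of the faces changed along this path. Labels are monotone along a flag, so the repeated label of an inner flag occupies two consecutive positions. Hence consecutive terms of $i_1,\dots,i_r$ differ by one.

The pattern $i+1,i,i+1$ cannot occur. Otherwise, two inner flags would differ only in faces $G_i\neq G_i'$, both with label $p(G_{i+1})$. Then $p(G_{i+1})\in G_i\cap G_i'=G_{i-1}$. This is impossible if $i=0$, and if $i>0$ it makes one label appear three times. So the sequence first rises and then falls, and $r\leq2d-1$.
\end{proof}

The sets $B_j$ in the next proof form the usual $K_{d+1}$-minor attached to a flag, which goes back to Gr\"unbaum (see~\cite[Section 11.1]{Grunbaum}).

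\begin{theorem}\label{theorem:b-diameter}
For $n>d$,
\[
\Lambda_b(d,n,d)\leq5d^2\,\Delta_b(d,n)\,\big(\Delta_u(d,n)+2\big).
\]
\end{theorem}
\begin{proof}
Take $k=d$, and take the sequence of flags from Lemma~\ref{lemma:flags}. For each flag, let $B_j$ be the set of vertices of $F_j$ not in $F_{j-1}$, where $F_{-1}=\emptyset$. Call the index $j$ \emph{clear} at $t$ if $B_j\cap S_t=\emptyset$. We claim that for each level $t$, some flag in the sequence has a clear index $j$ such that $F_j$ crosses $t$.

Suppose not. The $d+1$ sets $B_j$ are disjoint and $|S_t|\leq d-1$, so every flag has a clear index. If $j$ is clear, then the vertices of $F_j$ outside $S_t$ include $B_j\neq\emptyset$ and all lie on one side of $t$. The faces of a flag are nested, so this side is the same for all of its clear indices. Call it the side of the flag.

Two flags which differ only in $F_i$ share the $d-1$ pairs $(F_j,F_{j-1})$ with $j\neq i,i+1$. If one of these indices is clear, the flags have the same side. If none is clear, then the corresponding sets $B_j$ contain all of $S_t$. In that case $i+1$ is clear in both flags, and their common face $F_{i+1}$ shows that they have the same side. But the index $0$ is clear in the first and last flags, with $u$ below $t$ and $v$ above $t$. This contradiction proves the claim.

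A vertex crosses no level, and the sequence contains at most $d+2(2d-1)\Delta_b(d,n)\leq5d\,\Delta_b(d,n)$ pairs $(F_j,F_{j-1})$ with $j\geq1$. By Lemma~\ref{lemma:count}(b), each pair accounts for at most $\Delta_u(d,n)+2$ levels. Now use~\eqref{equation:levels}. For fewer than $d$ paths, discard some of the $d$ paths.
\end{proof}

Together with~\eqref{equation:compare}, this gives the following equivalence.

\begin{corollary}\label{corollary:hirsch}
The Polynomial Hirsch Conjecture holds if and only if $\Lambda_b(d,n,d)$ is bounded by a polynomial in $d$ and $n$.
\end{corollary}

\section{Tail bounds for polyhedra}\label{section:polyhedra}

In this section, we determine exactly when the tail for polyhedra is linear. We begin with dimension four, where the number of vertices can already be quadratic.

\begin{theorem}\label{theorem:four}
For fixed $k$, we have $\Lambda_u(4,n,k)=O(n)$.
\end{theorem}
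\begin{proof}
Let $J$ be a set of levels, and let $W$ be a set of vertices with $W\subseteq S_t$ for all $t\in J$. A \emph{piece} is a facet $F$ together with a connected component $C$ of the graph of $F$ with $W$ deleted. The piece \emph{touches} $t$ if $\min_{x\in C}a(x)<t<\max_{x\in C}b(x)$, that is, if $C$ is neither entirely below nor entirely above $t$. The levels touched by a piece form an interval, and these intervals cover $J$ because every level is crossed by an edge. A piece touching $t$ contains an edge crossing $t$ or a vertex of $S_t\setminus W$.

We claim that if $|W|=z\leq k$ and at most $m$ pieces touch levels of $J$, then $|J|\leq c_zm$, where $c_z$ depends only on $z$ and $k$. The case $W=\emptyset$, $J=T$, $m=n$ proves the theorem by~\eqref{equation:levels}. We use downward induction on $z$. Since $|S_t|<k$, we may take $c_k=0$. Let $z<k$, and apply Lemma~\ref{lemma:blocks}(a) with $q=2k$. For each block $J_i$, choose $2k+1$ pieces touching all of its levels. If there are not that many, choose all of the pieces touching its levels.

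First we count the levels of $J_i$ crossed by edges of one chosen piece $(F,C)$. A $2$-face of $F$ containing such an edge is the intersection of $F$ with another facet, and that facet has a piece touching a level of $J_i$. So there are at most $m_i$ such $2$-faces. The dual graph of the $3$-polyhedron $F$ is simple and planar, so there are at most $3m_i$ such edges, and hence at most $3m_i$ such levels.

Now suppose $t\in J_i$ is crossed by no edge of a chosen piece. Then $2k+1$ pieces were chosen, and each contains a vertex of $S_t\setminus W$. So some $w\in S_t\setminus W$ lies in three of them. These belong to three different facets, whose intersection has dimension at most one. Thus $w$ belongs to a list of at most $2\binom{2k+1}{3}$ vertices which depends only on the block.

Fix a vertex $w$ which arises in this way. Each facet containing $w$ has a piece touching a level of $J_i$, so the vertex figure at $w$ is a $3$-polytope with at most $m_i$ facets. It therefore has at most $6m_i$ vertex-facet incidences. Add $w$ to $W$. Each new piece either is an old piece or contains a neighbor of $w$ in a facet through $w$. So at most $7m_i$ new pieces touch levels of $J_i$. By induction, at most $7c_{z+1}m_i$ levels $t\in J_i$ have $w\in S_t$. Summing over the blocks, we may take
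\[
c_z=2(2k+1)\left(3(2k+1)+14\binom{2k+1}{3}c_{z+1}\right).\qedhere
\]
\end{proof}

For the lower bound, we show that an unbounded polyhedron can discard all edges outside a given union of faces, at the price of one new vertex. The construction is related in spirit to the hardness proof of Khachiyan et al.\ (see~\cite{KBBEG}), which encodes logical constraints in the vertices of degenerate unbounded polyhedra. Other polyhedra with few bounded faces but many unbounded ones appear in~\cite{EppsteinLoffler}.

\begin{lemma}\label{lemma:cone}
Let $A$ be a $d$-polyhedron with $n$ facets, let $G_1,\dots,G_m$ be nonempty faces of $A$ with $m\geq1$, and let $\Gamma$ be the union of their graphs. There is a $(d+1)$-polyhedron $A'$ with at most $n+m+1$ facets whose graph consists of $\Gamma$ and one more vertex $w$ adjacent to all the others. For each nonempty face $G$ of $A$, some face of $A'$ has as its vertices exactly $w$ and the vertices of $\Gamma$ in $G$.
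\end{lemma}
\begin{proof}
Write $A=\{x\in\mathbb{R}^d\mid Mx\leq\beta\}$ using $n$ inequalities, and form the pointed cone
\[
C=\{(y,s)\in\mathbb{R}^{d+1}\mid My\leq s\beta,\ s\geq0\}.
\]
For a nonempty face $G$ of $A$, the closed cone $\hat G$ over $G\times\{1\}$ is a face of $C$. Choose a linear functional $\lambda_j$ which is nonnegative on $C$ and vanishes there exactly on $\hat G_j$. Let $C_j$ be the cone of points of $C$ at which $\lambda_j\leq\lambda_i$ for all $i$. Choose $\mu>0$ so large that, for each $j$, we have $s-\mu\lambda_j\leq0$ on every extreme ray of $C_j$ on which $\lambda_j$ is not zero. Define
\[
A'=\{z\in C\mid s(z)-\mu\lambda_j(z)\leq1\text{ for }j=1,\dots,m\}.
\]
This polyhedron agrees with $C$ near the origin. So it has dimension $d+1$, and the origin is a vertex $w$.

The face $H_j$ of $A'$ on which the $j$th new inequality is tight equals $C_j\cap\{s-\mu\lambda_j=1\}$. Each vertex of $H_j$ lies on an extreme ray of $C_j$, and $\lambda_j$ vanishes on this ray by the choice of $\mu$. So all vertices of $H_j$ lie in $H_j\cap\hat G_j=G_j\times\{1\}$, which is a face of $A'$. Every nonempty face of $A'$ not containing $w$ lies in some $H_j$, since all of the other inequalities are tight at $w$. Hence the graph of $A'$ with $w$ deleted is the union of the graphs of the faces $G_j\times\{1\}$.

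If $x$ is a vertex of $G_j$, then the ray through $(x,1)$ is a face of $C$. It meets $A'$ in the segment from $w$ to $(x,1)$, which is therefore an edge. Finally, $A'\cap\hat G$ is the face required for $G$.
\end{proof}

\begin{theorem}\label{theorem:snake}
For $k\geq1$ and $m\geq2$, there is a $(3k-1)$-polyhedron with at most $(3k-2)m+k$ facets whose graph consists of a path with $m^k$ vertices and $k-1$ further vertices, each adjacent to every other vertex.
\end{theorem}
\begin{proof}
Let $Q$ be an unbounded polygon whose graph is a path with vertices $1,\dots,m$. Then $A_0=Q^k$ has dimension $2k$ and has $k(m+1)$ facets. Its graph is the grid on $\{1,\dots,m\}^k$. We cut this grid down to the Hamiltonian path of the reflected Gray code.

Define paths $R_i$ in the last $k-i+1$ coordinates as follows. Let $R_k$ be the graph of $Q$. For $i<k$, let $r_{i,p}$ be the last vertex of $R_{i+1}$ if $p$ is odd, and its first vertex if $p$ is even. Let $R_i$ consist of the copies $\{p\}\times R_{i+1}$ for $1\leq p\leq m$, joined by the edges $[p,p+1]\times\{r_{i,p}\}$ for $1\leq p<m$. Then $R_1$ is a path through all $m^k$ vertices of the grid. For $1\leq i<k$, let $\mathcal{G}_i$ consist of the $2m-1$ faces
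\[
Q^{i-1}\times\{p\}\times Q^{k-i}\quad(1\leq p\leq m)\qquad\text{and}\qquad Q^{i-1}\times[p,p+1]\times\{r_{i,p}\}\quad(1\leq p<m).
\]
The union $\Gamma_i$ of their graphs contains all vertices of the grid and all edges in directions other than $i$. In direction $i$, it contains exactly the edges of $R_1$. Since $R_1$ contains all edges in direction $k$, the grid edges lying in all of $\Gamma_1,\dots,\Gamma_{k-1}$ are exactly those of $R_1$.

We construct polyhedra $A_1,\dots,A_{k-1}$ with two properties. First, the graph of $A_i$ consists of $\Gamma_1\cap\dots\cap\Gamma_i$ and vertices $w_1,\dots,w_i$ adjacent to all others. Second, for each nonempty face $G$ of $A_0$, there is a face $G^{(i)}$ of $A_i$ whose vertices are $w_1,\dots,w_i$ and those of $G$. Put $G^{(0)}=G$. Given $A_{i-1}$, apply Lemma~\ref{lemma:cone} to the faces $G^{(i-1)}$ with $G\in\mathcal{G}_i$. The graph of a face is an induced subgraph. So the union of the graphs of these faces retains every vertex and every edge at $w_1,\dots,w_{i-1}$, and among the surviving grid edges it retains exactly those in $\Gamma_i$. Thus the resulting polyhedron $A_i$ has both properties.

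Each step adds one dimension and at most $2m$ facets. So $A_{k-1}$ has dimension $3k-1$ and at most $k(m+1)+2m(k-1)=(3k-2)m+k$ facets.
\end{proof}

The two ends of the path are joined by $k$ independent paths. In any such system, one path avoids the $k-1$ further vertices and so has length $m^k-1$. This gives the separation between polytopes and polyhedra.

\begin{theorem}\label{theorem:tail}
Fix $d\geq2$ and $k\geq1$. As $n\to\infty$, we have $\Lambda_b(d,n,k)=\Theta(n)$, while
\[
\Lambda_u(d,n,k)=\Omega\big(n^{\min\{k,\lfloor(d+1)/3\rfloor\}}\big)\qquad\text{and}\qquad\Lambda_u(d,n,k)=O\big(n^{\min\{k,\lfloor d/2\rfloor\}}\big).
\]
In particular, $\Lambda_u(d,n,k)=\Theta(n^k)$ if $d\geq3k-1$. Moreover, $\Lambda_u(d,n,k)=O(n)$ if and only if $k=1$ or $d\leq4$.
\end{theorem}
\begin{proof}
For polytopes, the upper bound is Theorem~\ref{theorem:all-k}, and products of a polygon with a cube give the lower bound. For polyhedra, let $r=\min\{k,\lfloor(d+1)/3\rfloor\}$. Apply Theorem~\ref{theorem:snake} with $r$ in place of $k$, and take the product with $d-3r+1$ rays. This gives the lower bound, which is at least quadratic when $k\geq2$ and $d\geq5$. The upper bound follows from Theorem~\ref{theorem:u-diameter}, inequality~\eqref{equation:classical}, and the Upper Bound Theorem. It is linear if $k=1$ or $d\leq3$, and the case $d=4$ is Theorem~\ref{theorem:four}.
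\end{proof}

Taking $m=2$ in Theorem~\ref{theorem:snake} shows that the quasipolynomial bound fails for polyhedra as well, already with fewer than $d$ paths.

\begin{corollary}\label{corollary:exponential}
For $k\geq2$, we have $\Lambda_u(3k-1,7k-4,k)\geq2^k$, whereas $\Lambda_b(3k-1,7k-4,k)\leq k^{O(\log k)}$.
\end{corollary}

\section{Concluding remarks}\label{section:remarks}

Our results do not improve the known bounds for a single path. They show that the distinction between $\Delta_b$ and $\Delta_u$ emphasized in~\cite{GallagherKim}, which costs at most a factor of $n$ and one extra facet by~\eqref{equation:compare}, becomes exponential for systems of paths. The tail-almost-linear bound $n^{1+\varepsilon}$ of~\cite{GallagherKim} extends to Balinski's paths in polytopes. For $\Lambda_u(d,n,d)$, on the other hand, there is no tail-polynomial bound whose exponent is independent of $d$.

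By Theorem~\ref{theorem:all-k}, superlinear tails require polyhedra which are both unbounded and nonsimple. Thus the reduction to simple polyhedra by perturbation, which is routine for diameters, is not valid for independent paths.

Theorems~\ref{theorem:four} and~\ref{theorem:tail} determine the order of $\Lambda_u(d,n,k)$ when $d\leq5$ and when $k\leq(d+1)/3$. We have not determined it in the remaining cases. The first of these is $\Lambda_u(6,n,3)$, whose order lies between $n^2$ and $n^3$. For polytopes, we do not know whether $\Lambda_b(d,n,k)$ has a bound which is quasipolynomial in $n$ and $k$ when $k$ exceeds $d$.

\end{document}
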